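# A SHORT PROOF FOR THE SEQUENTIAL DUAL SIMPLEX ALGORITHM FOR THE LINEAR ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof that Akgül's sequential dual simplex algorithm solves the assignment problem in at most $\frac12 n(n-1)$ pivots and $O(n^2\log n+nm)$ time, passing only through dual strongly feasible trees. Here the bipartite graph has $m$ edges, no isolated nodes, and $n$ nodes on its smaller side, and arithmetic on costs takes unit time. One counting identity replaces the lemmas on strongly feasible trees, and one array of parent pointers replaces the tree reconstruction.

linear assignment problem * dual simplex * strongly feasible trees * signatures

Balinski [5] showed that the assignment problem can be solved in $O(n^2)$ pivots by steering the node degrees, or signature, of a dual feasible tree. Goldfarb [11] made this method sequential. Balinski [6] obtained a true dual simplex method by using dual strongly feasible trees, and Akgül [2] combined the two features. His analysis quotes two lemmas, one characterizing primal strongly feasible trees and one showing that certain pivots preserve dual strong feasibility. For the time bound it also splits the tree into pieces, which are reassembled by a search of an auxiliary graph.

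We prove the same bounds for the same algorithm without these ingredients. First, every tree flow is an explicit sum of degrees, so nothing about flows has to be carried from one pivot to the next. Second, we pair each entering edge with the *next* leaving edge. The two have the same tail, so exchanging them preserves all source degrees and changes a single parent pointer. The only result we quote is the running time of Fibonacci heaps.

## 1. Preliminaries

Let $G=(U,V,E)$ be a simple bipartite graph without isolated nodes. Its $m$ edges are directed from the *sources* $U$ to the *sinks* $V=\{v_1,\dots,v_n\}$, where $n\le |U|$, and have real costs $w_e$. The assignment problem (AP) asks for a cheapest matching that covers $V$. Adding, subtracting or comparing two numbers takes unit time.

Add a sink $r$, the *root*, with an edge $(u,r)$ of cost $0$ from every source. Let $G_k$ be the subgraph induced by $U\cup\{r,v_1,\dots,v_k\}$. Problem $AP_k$ asks for a cheapest flow $x\ge0$ in $G_k$ in which every source sends one unit, each of $v_1,\dots,v_k$ receives one unit, and $r$ receives the rest. The 0–1 solutions of $AP_n$ are the matchings covering $V$, completed at no cost by edges to $r$.

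A spanning tree $T$ of $G_k$ carries a unique flow $x$, possibly with negative entries, that meets these supplies and demands. The tree is *dual feasible* if there are potentials $y$ whose *reduced costs*
$$\bar w_{uz}=w_{uz}+y_u-y_z$$
are zero on $T$ and nonnegative on $G_k$. If also $x\ge 0$, then $x$ is optimal: $\bar wx=0$, and passing from $w$ to $\bar w$ changes the cost of every feasible flow by the same constant.

An edge *enters* a node set $Y$ if its head is in $Y$ and its tail is not. A *dual simplex pivot* on a dual feasible tree deletes an edge $f$ with $x_f<0$. If $Y$ is the component containing the tail of $f$, the pivot then inserts an edge entering $Y$ of least reduced cost $\varepsilon$, and adds $\varepsilon$ to the potentials on $Y$. Reduced costs fall by $\varepsilon$ on edges entering $Y$, rise by $\varepsilon\ge0$ on edges leaving $Y$, and are otherwise unchanged. So the new tree is dual feasible.

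Write $d(u)$ for the degree of $u$ in the current tree or forest. Call a source *free* if its only neighbour there is $r$. In a spanning tree rooted at $r$, let $g(a)$ be the edge joining a node $a\ne r$ to its parent, and let $D(a)$ consist of $a$ and its descendants. Following [2,6], a dual feasible tree is a *dual strongly feasible tree* (DSFT) if

- $x_{g(v)}\ge1$ for every sink $v\ne r$, and
- $x_{g(u)}\le0$ for every source $u$ that is not free.

**Lemma 1.** *In a spanning tree of $G_k$, let $a\neq r$ and put*
$$\Delta(a)=\sum_{u\in D(a)\cap U}\bigl(d(u)-2\bigr).$$
*Then $x_{g(a)}=-\Delta(a)$ if $a$ is a source, and $x_{g(a)}=1+\Delta(a)$ if $a$ is a sink.*

**Proof.** Let $D(a)$ contain $i$ sources and $j$ sinks. These sources have $i+\Delta(a)$ children in all, and those children are exactly the sinks of $D(a)$ other than $a$. The only tree edge between $D(a)$ and the other nodes is $g(a)$. If $a$ is a source, this edge leaves $D(a)$ and carries $i-j=-\Delta(a)$. If $a$ is a sink, it enters $D(a)$ and carries $j-i=1+\Delta(a)$. □

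**Corollary 2.** *A dual feasible tree is a DSFT if and only if every source of degree 1 is free.*

**Proof.** The edge at a source of degree 1 carries one unit, so the condition is necessary. Conversely, if $a\ne r$ is not a free source, then $D(a)$ contains no free source. The condition then gives $\Delta(a)\ge0$, and Lemma 1 gives the required signs. □

## 2. The algorithm and the new proof

Start with the star $T=G_0$ and $y=0$, and run the following stage for $k=1,\dots,n$.

**Algorithm A (stage $k$).**

add $v_k$ to $T$ as an isolated node; $y_{v_k}\leftarrow0$; $Y\leftarrow\{v_k\}$

**loop**

1. choose an edge $e=(u,z)$ entering $Y$ of least reduced cost $\varepsilon$; if there is none, **stop** and report that AP is infeasible
2. $T\leftarrow T+e$; add $\varepsilon$ to the potentials on $Y$
3. **if** $d(u)=2$ **then** end the stage
4. $Y\leftarrow D(u)$; $T\leftarrow T-g(u)$

**end** {**loop**}

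This is the algorithm of [2] with the boundary of its loop moved. The first execution of lines 1–2 attaches $v_k$, as in equation (4) there. Line 4, together with the next execution of lines 1–2, is one pivot of Algorithm A2 there.

**Theorem** (Akgül [2]). *Let $G$ be as in Section 1. For every ordering of $V$ and every way of breaking ties, the following hold.*

(i) *Every tree formed in line 2 is a DSFT. Consecutive trees of a stage differ by a dual simplex pivot whose leaving edge has flow $-1$.*

(ii) *Stage $k$ makes at most $k-1$ pivots. It either ends with a tree whose flow is an optimal 0–1 solution of $AP_k$, or correctly reports that AP is infeasible. Thus there are at most $\frac12n(n-1)$ pivots in all.*

*Moreover, the algorithm can be implemented in $O(n^2\log n+nm)$ time.*

**Proof of (i) and (ii).** Call a forest *regular* if every source is free or has degree 2. The star $G_0$ is regular and dual feasible. Assume inductively that stage $k$ receives a regular, dual feasible tree of $G_{k-1}$. We show that every pass of the loop starts in the following state, as the first clearly does.

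> (∗) $T$ is a regular spanning forest of $G_k$ with two components. One contains $r$. The other is $Y$; it contains $v_k$ and has one more sink than it has sources.

If no edge enters $Y$, then all neighbours in $G$ of the sinks in $Y$ lie in $Y$. By (∗) there are too few of them, so AP is infeasible.

Otherwise line 2 joins the two components into a spanning tree. On the first pass this tree is dual feasible, because only the edges into $v_k$ are new and their least reduced cost becomes $0$. On later passes it is dual feasible because line 2 completes a pivot, begun in Case 2 below. Every source of degree 1 is still free, so the tree is a DSFT by Corollary 2.

*Case 1: $u$ was free.* Now $d(u)=2$, so the stage ends with a regular tree. We have $\Delta(a)=0$ unless $a$ is a free source. By Lemma 1 the flow is $1$ on $g(v_1),\dots,g(v_k)$ and on the edges at free sources, and $0$ elsewhere. It is nonnegative, hence optimal.

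*Case 2: $u$ had degree 2.* Now $d(u)=3$, and every other source in $D(u)$ has degree 2. Hence $x_{g(u)}=-1$ by Lemma 1. So line 4 begins a dual simplex pivot, and $D(u)$ has one more sink than it has sources. Deleting $g(u)$ returns $d(u)$ to 2. The old $Y$ hangs from $u$ by the edge $e$, so it lies in $D(u)$. Thus (∗) holds again.

In Case 2 the set $Y$ gains at least one sink, namely the child of $u$ other than $z$. It starts with one sink and never has more than $k$. So Case 2 occurs at most $k-1$ times. □

## 3. Implementation and time complexity

It remains to carry out a stage in $O(m+n\log n)$ time. We use the following theorem of Fredman and Tarjan [10]. Starting from an empty Fibonacci heap that never holds more than $N$ items, any sequence of $s$ operations (insert, find-minimum, decrease-key, delete), of which $t$ are deletions, takes $O(s+t\log N)$ time.

*The forest.* Store $T$ as an array $p$ of parents, with one component rooted at $r$ and the component $Y$ rooted at $v_k$. In Case 2 a pass replaces the edge $(u,p(u))$ by $(u,z)$. Its whole effect on the forest is therefore
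$$p(u)\leftarrow z .$$
The nodes that join $Y$ are $u$ and its descendants under $p$. We find them from the adjacency lists of $G$, since the children of a node are the neighbours that point to it. The same scan decides line 3, since Case 1 occurs exactly when $u$ has no child. As $Y$ only grows, each list is scanned at most once in a stage, at a total cost of $O(m)$.

In Case 1 we reverse the pointers on the path from $z$ to $v_k$ and set $p(z)\leftarrow u$. This roots the final tree at $r$ in $O(n)$ time.

*The entering edge.* Let $\sigma$ be the sum of the values $\varepsilon$ used so far in the stage. Store $\hat y_a=y_a-\sigma$ for $a\in Y$, and $\hat y_a=y_a$ for $a\notin Y$. Then the update of potentials in line 2 changes only $\sigma$. A stored value is converted once when its node joins $Y$, and once at the end of the stage. For an edge $(u,z)$ entering $Y$, the *key*
$$w_{uz}+\hat y_u-\hat y_z=\bar w_{uz}+\sigma$$
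stays constant for as long as the edge enters $Y$. Line 1 asks for an edge of least key.

Keep the sources outside $Y$ in a Fibonacci heap, each recorded with its least-key edge into $Y$ (key $\infty$ if it has none). When a sink joins $Y$, beginning with $v_k$, each of its edges causes at most one decrease-key. When a source joins $Y$, it is deleted; by (∗) this happens at most $k-1$ times. Line 1 is one find-minimum.

A stage therefore takes $O(|U|+m+n\log|U|)$ time. We have $|U|\le m$, and
$$n\log|U|=n\log n+n\log(|U|/n)\le n\log n+|U|.$$
So a stage takes $O(m+n\log n)$ time, and summing over the $n$ stages completes the proof of the theorem. □

## 4. Conclusion and remarks

The proof consists of Lemma 1, the invariant (∗), and the usual heap bookkeeping. It treats square, rectangular, degenerate and infeasible instances alike. Compared with [2], which together with its quoted lemmas is the simplest earlier proof known to us, it needs no primal strongly feasible trees, no flow updates around cycles, no child or sibling lists, no auxiliary graph of subtrees, and no recomputation of the potentials from the tree.

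Balinski's preservation lemma (Lemma 2 of [2]) also becomes immediate. If $d(u)\ge3$ in a DSFT, then $\Delta(u)\ge1$, so $x_{g(u)}\le-1$. A pivot on $g(u)$ creates no new source of degree 1, so Corollary 2 shows that it yields a DSFT. If instead $d(u)=2$, a pivot on $g(u)$ makes $u$ a leaf that is not free. Hence, as stated in [2], line 4 makes the only choice of leaving edge that preserves dual strong feasibility.

Several ideas used here are older. The algorithm is Akgül's, and the growing sets $Y$ and the offset $\sigma$ are taken from [2], which builds on [5,6,11]. Reading feasibility from degrees is Balinski's signature idea [5], developed further in [7]. Lemma 1 is an elementary quantitative form of that idea, and we claim no priority for the identity itself. Exchanges that preserve source degrees are studied in [8], and dual feasible forests underlie the different algorithms of [1,4]. The search in Section 3 is in essence the Dijkstra search of the shortest augmenting path method, with the predecessor pointers kept from one stage to the next. Relations between that method and other assignment algorithms are discussed in [3,9].
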